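# A Sharp Heat Transfer Bound for Planar Microchannels Without Flow Separation, and Cavities That Exceed It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the shape of a single planar microchannel can improve its heat transfer. The coolant obeys the Stokes equations, and its temperature solves a convection-diffusion equation with a Robin condition for a constant wall temperature. For periodic Lipschitz channels whose flow does not separate, we prove that the fully developed thermal conductance never exceeds the Graetz value of the straight channel with the same wall length and the same product of area and hydraulic resistance. Straight channels, and no others in this class, reach the bound in the limit of large flow rates. An asymptotic version holds for long non-separating channels with fixed inlet and outlet regions and no re-entrant flow. If separation is allowed, the bound fails: smooth channels with sparse cavities exceed it at large flow rates. However, no periodic channel exceeds it by a factor of 2.4.

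**Keywords.** Shape Optimization, Microchannels, Stokes Flow, Graetz Problem, Flow Separation

**AMS subject classifications.** 49Q10, 35Q35, 76D07, 80A19

## 1. Introduction

Microchannel coolers remove large amounts of heat from small devices, at the price of a high hydraulic resistance [18]. Blauth, Leithäuser, and Pinnau [6] model such a cooler by a Stokes system and a convection-diffusion equation with a Robin condition on the wall, and derive the shape derivative of a cost functional for its design. They point out that this yields only local improvements of a given geometry. Moreover, in the numerical optimization described in [6, Section 2.3], the microchannels themselves are kept straight. Here, we investigate in two dimensions how much could be gained by freeing the shape of a channel.

Heat transfer in straight channels is the classical Graetz problem [17]. Corrugated channels have mostly been studied by computation and experiment, e.g., in [11, 14, 19], and the influence of eddies on heat transfer in a shear flow is examined in [16]. Alben [2] optimizes the flow in a straight channel for a given dissipation, and Prabala and Alben [15] optimize the flow and the walls together. These two studies are numerical and asymptotic, and they admit incompressible flows that need a body force. Rigorous bounds over such flows are known for wall-to-wall transport and for related cooling problems in a given domain [7, 9]. To the best of our knowledge, no sharp bound is known for force-free Stokes flow when the wall shape is the unknown.

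We compare the fully developed thermal conductance $K$ of a periodic planar channel at constant wall temperature with the Graetz value $\Lambda$ of a straight channel. The straight channel has the same wall length and the same product of area and hydraulic resistance. We say that the flow does not separate if its stream function stays between its two wall values. Our results are the following.

- If the flow does not separate, then $K\le\Lambda$ for every flow rate and every heat transfer coefficient. Within this class, $K\to\Lambda$ at large flow rates exactly for straight channels (Theorem 4.4).
- For every periodic Lipschitz channel, $K<2.4\,\Lambda$ (Theorem 4.5).
- For the inlet and outlet conditions of [6], the sharp bound persists asymptotically in long channels with fixed ports, provided that the flow neither separates nor re-enters at the outlet (Theorem 4.7).
- There are smooth periodic channels with $K>\Lambda$ for all large flow rates. They are obtained from a straight channel by adding widely spaced cavities (Theorem 5.4).

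Hence, in this setting, the Graetz value can be exceeded, but only by making the flow separate and only by a bounded factor.

Our estimates for the temperature adapt the first integral method of Berestycki, Hamel, and Nadirashvili [4]. The main new ingredient is a sum of squares identity for the stream function, with weights built from the Graetz eigenfunction. Its first step is an integration by parts familiar from thin film equations [8]. The existence of eddies in cavities is a classical phenomenon [13], and our proof of the flow reversal follows the idea of Duffin [10].

The paper is organized as follows. Section 2 introduces the model and the optimization problem. Section 3 collects the results on the temperature equation. We prove the upper bounds in Section 4 and analyze the channels with cavities in Section 5.

## 2. Problem Formulation

### 2.1. Basic Notations

A *periodic channel* is a Lipschitz domain $\Omega\subset\mathbb R^2$, bounded in the $y$-direction, whose boundary consists of two disjoint simple curves that are each invariant under translation by $(\ell,0)$. The walls need not be graphs. We denote by $\omega$ the image of $\Omega$ in the cylinder $(\mathbb R/\ell\mathbb Z)\times\mathbb R$, by $\Gamma^\pm$ its upper and lower walls, and set $\Gamma=\Gamma^+\cup\Gamma^-$. Integrals over curves are taken with respect to arc length, and $C$ denotes a generic positive constant.

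On $[-1,1]$, the Poiseuille stream function and velocity are
$$\Psi(y)=\tfrac12(3y-y^3),\qquad U(y)=\Psi'(y)=\tfrac32(1-y^2).$$
The function $\Psi$ maps $[-1,1]$ bijectively onto itself. We write $\|g\|_U^2=\int_{-1}^1Ug^2$.

### 2.2. Mathematical Model

As in [6], the viscosity $\mu$, conductivity $\kappa$, density $\rho$, heat capacity $C_p$, and heat transfer coefficient $\alpha$ are positive constants. The periodic no-slip Stokes flow with flow rate $F>0$ is $u=\frac F2v$, where $v=(\partial_y\psi,-\partial_x\psi)$ and $\psi\in H^2(\omega)$ solves
$$\psi=\pm1,\ \nabla\psi=0\ \text{ on }\Gamma^\pm,\qquad \int_\omega D^2\psi:D^2w=0\quad\text{for all }w\in H^2_0(\omega).\tag{2.1}$$
We extend $\psi$ by $\pm1$ beyond the walls. The *eddy strength* of the channel is
$$\sigma=1-\frac1{\max|\psi|}\in[0,1),$$
and the flow *does not separate* if $\sigma=0$. This holds, in particular, if $u$ has no zero in $\Omega$.

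For a constant wall temperature, the difference $\theta=T^{\rm wall}-T$ satisfies
$$-\kappa\Delta\theta+\rho C_p\,u\cdot\nabla\theta=0\ \text{ in }\Omega,\qquad \kappa\,\partial_n\theta+\alpha\theta=0\ \text{ on the walls}.\tag{2.2}$$
Following [14], we call a weak solution *fully developed* if $\theta=e^{-kx}\varphi$ with $k>0$, $\varphi\in H^1(\omega)$, and $\varphi>0$ a.e. With $c=\rho C_pF/2$, this means that
$$a_k(\varphi,\eta):=\int_\omega\Big[\kappa(\nabla\varphi-k\varphi e_1)\cdot(\nabla\eta+k\eta e_1)+c\,v\cdot(\nabla\varphi-k\varphi e_1)\,\eta\Big]+\alpha\int_\Gamma\varphi\eta=0\tag{2.3}$$
for all $\eta\in H^1(\omega)$. The temperature difference then decreases by the factor $e^{-k\ell}$ per period, and the *thermal conductance* of one period is
$$K=\rho C_pF\,k\ell=2ck\ell.$$
All statements about $K$ apply to every fully developed solution. For smooth walls, such a solution exists for every $F$ (see the remark after Lemma 3.2).

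### 2.3. The Optimization Problem

The resources used by one period are
$$A=|\omega|,\qquad P=|\Gamma|,\qquad R=\int_\omega|D^2\psi|^2.$$
The wall length $P$ is the quantity penalized in [6]. The dissipated power, proposed there as a further cost, equals $\mu F^2R/4$, so that $R$ measures the hydraulic resistance. Area and resistance enter our bounds only through
$$M=\sqrt{AR/12}.$$
A straight channel with half-width $h$ has $\psi=\Psi(y/h)$, $A=2h\ell$, and $R=6\ell/h^3$. Hence $M=\ell/h$ and $P=2\ell$, and each pair $(M,P)$ determines one straight channel.

We want to maximize $K$ for given $M$ and $P$. The benchmark is the *Graetz value*
$$\Lambda(M,P)=\min_{0\ne g\in H^1(-1,1)}\frac{2\kappa M\int_{-1}^1g'^2+\alpha P\big(g(1)^2+g(-1)^2\big)}{\|g\|_U^2},\tag{2.4}$$
which is the conductance of that straight channel when axial conduction is neglected. It is nondecreasing in both arguments.

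## 3. Analysis of the Temperature Equation

### 3.1. Basic Results on the Graetz Problem

With the Biot number $B=\alpha P/(2\kappa M)$, we have $\Lambda=2\kappa M\gamma$, where $\gamma=\gamma(B)$ is the first eigenvalue of
$$-\Theta''=\gamma U\Theta\ \text{ in }(-1,1),\qquad \pm\Theta'(\pm1)+B\Theta(\pm1)=0.$$
This eigenvalue is simple, and the test function $1-y^2$ gives $\gamma\le35/18<2$. We normalize the eigenfunction by $\Theta(0)=1$. It is even, positive, and concave, so that it decreases on $[0,1]$ and satisfies $1-|y|\le\Theta\le1$. We define
$$W=\Theta'^2\Big/\int_0^1\Theta'^2,\qquad\text{so that}\qquad\int_0^1W=1.$$

**Lemma 3.1.** *On $(0,1]$, the function $W$ is nondecreasing, $W/\Psi^2$ is nonincreasing, and*
$$\tfrac43(2y^2-y^4)\le W(y)\le\tfrac{35}{17}.$$

*Proof.* We have $-\Theta'(y)=\gamma\int_0^yU\Theta$, which is increasing. The quotient $-\Theta'/(\gamma\Psi)$ is the $U$-weighted mean of $\Theta$ over $[0,y]$ and therefore nonincreasing. In particular, $W\ge W(1)\Psi^2$. Since $\int_0^1\Psi^2=17/35$, this gives $W\le W(1)\le35/17$.

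Further, $-\Theta'(y)\le\frac32\gamma y$ and $-\Theta'(1)\ge\gamma\int_0^1U(y)(1-y)\,dy=\frac58\gamma$. Hence $W(y)\le W(1)\min\{1,12y/5\}^2$, and integration yields $W(1)\ge18/13>4/3$. The lower bound follows from $\Psi^2-(2y^2-y^4)=y^2(1-y^2)^2/4\ge0$. ∎

### 3.2. Variational Estimates for the Conductance

The next two lemmas transfer the arguments of [4] from principal eigenvalues to the spatial decay rate $k$.

**Lemma 3.2.** *Let $k\ge0$ and $e\in\mathbb R$. Let $\varphi\in H^1(\omega)$ be positive a.e. with $a_k(\varphi,\eta)=e\int_\omega\varphi\eta$ for all $\eta\in H^1(\omega)$. If $g$ is Lipschitz on the range of $\psi$ and $G=g(\psi)$, then*
$$e\int_\omega G^2+ck\ell\int_{-1}^1g^2\le\kappa\int_\omega|\nabla G|^2+\alpha\int_\Gamma G^2.$$
*In particular, every fully developed solution satisfies*
$$K\int_{-1}^1g^2\le2\kappa\int_\omega|\nabla G|^2+2\alpha\int_\Gamma G^2.\tag{3.1}$$

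*Proof.* We test with $\eta=G^2/\varphi_\varepsilon$, where $\varphi_\varepsilon=\varphi+\varepsilon$. Set $J=(\nabla\varphi-k\varphi e_1)/\varphi_\varepsilon$ and $r=k\varepsilon e_1/\varphi_\varepsilon$. The diffusive integrand is $\kappa$ times
$$2GJ\cdot\big(\nabla G+\tfrac12Gr\big)-G^2|J|^2\le\big|\nabla G+\tfrac12Gr\big|^2.$$
The field $G^2v$ is divergence free and belongs to $H_0^1(\omega)^2$, so it is orthogonal to $\nabla\log\varphi_\varepsilon$. Therefore, the convective term equals $-ck\int_\omega G^2v_1\,\varphi/\varphi_\varepsilon$. The boundary term is at most $\alpha\int_\Gamma G^2$.

We let $\varepsilon\searrow0$, using $|r|\le k$ and $r\to0$ a.e. Finally, $G^2v_1=\partial_y\int_0^\psi g^2$, and hence $\int_\omega G^2v_1=\ell\int_{-1}^1g^2$. ∎

**Remark.** For smooth walls, $a_k$ has a real, algebraically simple principal eigenvalue $e(k)$ with a positive eigenfunction [3]. Being simple and isolated, it depends continuously on $k$. Testing with $\eta=1$ shows that $e(0)>0$, while Lemma 3.2 with $g=1$ gives $e(k)A\le\alpha P-2ck\ell$. Thus $e(k)=0$ for some $k>0$, i.e., a fully developed solution exists.

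**Lemma 3.3.** *For every periodic channel,*
$$\liminf_{F\to\infty}K\ge K_\infty:=2\ell\,\inf_\varphi\frac{\kappa\int_\omega|\nabla\varphi|^2+\alpha\int_\Gamma\varphi^2}{\int_\omega v_1\varphi^2},$$
*where the infimum is taken over all $\varphi\in H^1(\omega)$ with $v\cdot\nabla\varphi=0$ and $\int_\omega v_1\varphi^2>0$.*

*Proof.* Choosing $g=1$ in (3.1) gives $K\le\alpha P$, so that $k\to0$ as $F\to\infty$. We normalize the solutions $\varphi_F$ in $L^2(\omega)$ and test (2.3) with $\varphi_F$, which yields
$$\kappa\int_\omega|\nabla\varphi_F|^2+\alpha\int_\Gamma\varphi_F^2=\kappa k^2+\frac K{2\ell}\int_\omega v_1\varphi_F^2.\tag{3.2}$$
The last integral is at most $\|v\|_{L^4}\|\varphi_F\|_{L^4}\le C\|\varphi_F\|_{H^1}$. Hence $\varphi_F$ is bounded in $H^1(\omega)$. Along a sequence realizing the lower limit, we may assume that it converges weakly in $H^1$ and strongly in $L^4$ to some $\varphi\ne0$.

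Dividing (2.3) by $c$ and passing to the limit gives $v\cdot\nabla\varphi=0$. The claim follows from (3.2) by weak lower semicontinuity, which also shows that $\int_\omega v_1\varphi^2>0$. ∎

## 4. Upper Bounds for the Heat Transfer

In a straight channel, the best test function in (3.1) is $\Theta(\Psi^{-1}(\psi))$. We show that the Dirichlet energy of this function is controlled by $M$, with the constant of the straight channel, whenever the flow does not separate.

### 4.1. Construction of the Weights

We introduce two even functions on $(-1,1)$. The first is
$$Z(y)=\int_y^1\!\!\int_z^1\big(W(z')-1\big)\,dz'\,dz,\qquad Z''=W-1.$$
The second is the bounded solution $m$ of
$$9m-U(Um')'=6W+3.\tag{4.1}$$
The substitution $y=\tanh(3t/2)$ turns the operator in (4.1) into $9-\partial_t^2$ on $\mathbb R$. On bounded functions, its inverse is the convolution with $e^{-3|t|}/6$. Therefore, $m$ exists and is unique, smooth, and positive, and (4.1) obeys the comparison principle. By Lemma 3.1, the functions $m$, $Um'$, $Z$, and $Z'$ are bounded independently of $B$.

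**Lemma 4.1.** *We have $\int_0^1mU=1$, and the functions*
$$p_1=\tfrac23mU^2-2Z-3Z'^2,\qquad p_2=\tfrac23mU^2+4Z$$
*are positive on $(-1,1)$.*

*Proof.* We integrate (4.1) over $(0,1)$ and integrate by parts twice. The boundary terms $U^2m'$ and $UU'm$ vanish at both ends. Since $9-(UU')'=9U$, we get $9\int_0^1mU=\int_0^1(6W+3)=9$.

For $m_0=(17+16y^2)/27$, a calculation and Lemma 3.1 give
$$9m_0-U(Um_0')'=3+16y^2-8y^4\le6W+3.$$
Hence $m\ge m_0$.

Now let $y\in[0,1)$. As $W$ is nondecreasing with mean one, $-Z'(y)=\int_y^1(W-1)\ge0$. Thus $Z\ge0$ and $p_2>0$. The function $W-\frac{35}{17}\Psi^2$ has mean zero on $(0,1)$, and by Lemma 3.1 it can only change sign from positive to negative. With $q(y)=1-\frac49y^2$, it follows that
$$0\le-Z'(y)\le\int_y^1\Big(\tfrac{35}{17}\Psi^2-1\Big)=y(1-y^2)\,\frac{68-37y^2+5y^4}{68}\le y(1-y^2)\,q(y).$$
Since $q$ is decreasing, integration gives $Z\le\frac14q\,(1-y^2)^2$. Altogether,
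$$\frac{p_1}{(1-y^2)^2}\ge\frac{17+16y^2}{18}-\frac q2-3y^2q^2=\frac{12-51y^2+72y^4-16y^6}{27}\ge\frac{12-51y^2+56y^4}{27}.$$
The right-hand side is positive because $51^2=2601<2688=4\cdot12\cdot56$. ∎

We set $\chi(y)=\int_0^ymU$. This function is odd and increasing, with $\chi(1)=1$.

### 4.2. A Sum of Squares Identity

**Lemma 4.2.** *Let $\lambda>0$, and let $Y$ be an $H^2_{\rm loc}$ function of two variables with values in a compact subset of $(-1,1)$. Set*
$$s=|\nabla Y|^2,\qquad\tau=\Delta Y,\qquad H=D^2Y-\tfrac12\tau I,\qquad V=\tau\nabla Y-D^2Y\,\nabla Y,$$
*and let $f=mU^2$. With all weights evaluated at $Y$, we have, in the sense of distributions,*
$$D^2[\Psi(Y)]:D^2[\chi(Y)]-6\lambda Ws+3\lambda^2=3(s-\lambda-Z'\tau)^2+p_1\tau^2+p_2|H|^2+\operatorname{div}X,\tag{4.2}$$
*where*
$$X=\big(\tfrac13f'+2Z'\big)s\nabla Y+\big(4Z-\tfrac13f\big)V-6\lambda Z'\nabla Y.$$

*Proof.* In two dimensions, convergence in $H^2_{\rm loc}$ implies local uniform convergence and convergence in $W^{1,4}_{\rm loc}$. By mollification, we may therefore assume that $Y$ is smooth.

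Let $N=\nabla Y\cdot D^2Y\,\nabla Y$ and $d=\operatorname{div}V=\tau^2-|D^2Y|^2$. The product rule gives
$$\operatorname{div}(f's\nabla Y-fV)=f''s^2+3f'N-fd,\tag{4.3}$$
$$\operatorname{div}(Z's\nabla Y+2ZV)=Z''s^2+3Z's\tau+2Zd,\qquad\operatorname{div}(Z'\nabla Y)=Z''s+Z'\tau.\tag{4.4}$$

Write $\xi=\chi'=mU$, so that $f=U\xi$. By the chain rule,
$$D^2[\Psi(Y)]:D^2[\chi(Y)]=U'\xi's^2+f'N+f|D^2Y|^2.$$
We eliminate $f'N$ with (4.3). Since $U'^2-2UU''=9$, equation (4.1) shows that the resulting coefficient of $s^2$ is
$$U'\xi'-\tfrac13f''=\tfrac13\big(U'\xi'-U''\xi-U\xi''\big)=\tfrac13\big(9m-U(Um')'\big)=2W+1.$$
Next, we have
$$(2W+1)s^2-6\lambda Ws+3\lambda^2=3(s-\lambda)^2+Z''(2s^2-6\lambda s),$$
and we eliminate $Z''s^2$ and $Z''s$ with (4.4). The left-hand side of (4.2) becomes
$$3(s-\lambda)^2-6Z'(s-\lambda)\tau-4Zd+f\big(|D^2Y|^2+\tfrac13d\big)+\operatorname{div}X.$$
Inserting $|D^2Y|^2=\frac12\tau^2+|H|^2$ and $d=\frac12\tau^2-|H|^2$ and completing the square proves (4.2). ∎

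### 4.3. Periodic Channels

Since $\Psi^{-1}$ is singular at $\pm1$, we choose $b>\max|\psi|$ and define
$$Y=\Psi^{-1}(\psi/b),\qquad y_b=\Psi^{-1}(1/b),\qquad g_b(t)=\Theta\big(\Psi^{-1}(t/b)\big)-\Theta(y_b)+\Theta(1).\tag{4.5}$$
The function $G=g_b(\psi)$ equals $\Theta(1)$ on the walls, and $|\nabla G|^2=\Theta'(Y)^2s$.

**Lemma 4.3.** *With $\lambda=\sqrt{R/(3A)}$, we have*
$$\int_\omega Ws\le2M-\frac1{6\lambda}\int_\omega\big(p_1\tau^2+p_2|H|^2\big).\tag{4.6}$$
*Moreover,*
$$\|g_b\|_{L^2(-1,1)}\ge\big(1-2\sqrt{1-1/b}\,\big)\|\Theta\|_U.\tag{4.7}$$

*Proof.* The function $\chi(Y)-\chi(y_b)\psi$ lies in $H^2$ of the cylinder and vanishes outside $\omega$. Hence it belongs to $H_0^2(\omega)$. Using it as a test function in (2.1) gives
$$\int_\omega D^2[\Psi(Y)]:D^2[\chi(Y)]=\frac{\chi(y_b)}b\,R\le R.$$
The field $X$ vanishes a.e. outside $\omega$, so its divergence integrates to zero. Integrating (4.2) and using $R+3\lambda^2A=2R=12\lambda M$, we obtain (4.6).

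For $|t|\le1$, we have $\Theta(\Psi^{-1}(t/b))\ge\Theta(\Psi^{-1}(t))>0$, and the latter function has the $L^2$ norm $\|\Theta\|_U$. By concavity and the Cauchy–Schwarz inequality,
$$0\le\Theta(y_b)-\Theta(1)\le(1-y_b)\,\gamma\int_0^1U\Theta\le(1-y_b)\frac{\gamma}{\sqrt2}\|\Theta\|_U.$$
Now (4.7) follows from the triangle inequality, $\gamma<2$, and $(1-y_b)^2\le1-\Psi(y_b)=1-1/b$. ∎

**Theorem 4.4.** *Let $\Omega$ be a periodic channel whose flow does not separate. Then, for every flow rate,*
$$K\le\Lambda(M,P).$$
*If $\Omega$ is straight, then $K\to\Lambda(M,P)$ as $F\to\infty$. Otherwise, $\sup_{F>0}K<\Lambda(M,P)$. More generally, every periodic channel with eddy strength $\sigma<1/4$ satisfies*
$$K\le(1-2\sqrt\sigma)^{-2}\Lambda(M,P).$$

*Proof.* We insert $g_b$ into (3.1) and use (4.6). Since $\Theta$ is the minimizer in (2.4), this yields
$$K\int_{-1}^1g_b^2\le\Lambda\|\Theta\|_U^2-\frac{\kappa}{3\lambda}\Big(\int_0^1\Theta'^2\Big)\int_\omega\big(p_1\tau^2+p_2|H|^2\big).\tag{4.8}$$
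The last integral is nonnegative by Lemma 4.1. Both upper bounds follow from (4.7) as $b\searrow\max|\psi|$.

In a straight channel, the solutions of $v\cdot\nabla\varphi=0$ are the functions $g(y/h)$. Hence $K_\infty=\Lambda$, and Lemma 3.3 gives $K\to\Lambda$.

Finally, let $\sigma=0$ and $\sup_FK=\Lambda$. Choose a closed disc in $\{|\psi|<1\}$. On this disc, $Y\to\Psi^{-1}(\psi)$ in $C^2$ as $b\searrow1$. The last term of (4.8) does not depend on $F$, so Lemma 4.1 forces the Hessian of $\Psi^{-1}(\psi)$ to vanish on the disc.

Thus, $\psi=\Psi\circ L$ there for an affine function $L$, where $\Psi$ is regarded as a polynomial. By analyticity, this identity holds in all of $\Omega$. As $\psi$ is bounded and nonconstant, $L$ is a nonconstant function of $y$ alone. The no-slip condition gives $L=\pm1$ on the walls, so the channel is straight. ∎

**Remark.** Suppose that a straight channel is deformed by the speed method used in [6], with a smooth periodic vector field and for a short time. By Schauder estimates, the pulled-back stream function is $C^2$-close to $\Psi(y/h)$ and has the same boundary values and boundary gradient. Hence it is monotone in $y$, and the flow does not separate. Small deformations of this kind therefore never exceed the Graetz value.

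For arbitrary eddies, we lose at most a constant factor. Let $\gamma_\infty$ be the first Dirichlet eigenvalue of $-\Theta''=\gamma U\Theta$. The function $w=(1-y^2)(11-4y^2+y^4)$ is positive on $(-1,1)$, vanishes at $\pm1$, and satisfies
$$-w''=30(1-y^2)^2\ge\tfrac{20}{11}Uw.$$
Testing this with the first eigenfunction gives $\gamma_\infty\ge20/11$. The tabulated value is $4\gamma_\infty\approx7.5407$ [17], for which the constant below is about $2.27$.

**Theorem 4.5.** *For every periodic channel and every flow rate,*
$$K\le\frac{\sqrt3\,\pi^2}{4\gamma_\infty}\,\Lambda(M,P)<2.4\,\Lambda(M,P).$$

*Proof.* For $a_0,a_1\ge0$, let $g(t)=a_0+a_1\cos(\pi t/2)$ on $[-1,1]$ and $g=a_0$ elsewhere. The function $\Phi(t)=\int_0^tg'^2$ satisfies $|\Phi|\le\pi^2a_1^2/8$. Since $\nabla\psi$ vanishes on the walls, we have $\int_\omega(\Delta\psi)^2=R$, and
$$\int_\omega|\nabla g(\psi)|^2=-\int_\omega\Phi(\psi)\Delta\psi\le\frac{\pi^2a_1^2}8\sqrt{AR}=\frac{\sqrt3\,\pi^2}4Ma_1^2.$$
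Projecting $g$ onto $\cos(\pi t/2)$ shows that $\|g\|_{L^2(-1,1)}\ge4a_0/\pi+a_1$. We insert this into (3.1) and optimize over $a_0$ and $a_1$, which gives
$$\frac1K\ge\frac8{\pi^2\alpha P}+\frac2{\sqrt3\,\pi^2\kappa M}.$$

On the other hand, splitting $\Theta=\Theta(1)+(\Theta-\Theta(1))$ yields $\|\Theta\|_U\le\sqrt2\,\Theta(1)+\gamma_\infty^{-1/2}\|\Theta'\|_{L^2(-1,1)}$. By the Cauchy–Schwarz inequality,
$$\frac1\Lambda\le\frac1{\alpha P}+\frac1{2\gamma_\infty\kappa M}.$$
The claim follows by comparing the two estimates term by term and using $20/11\le\gamma_\infty<2$. ∎

### 4.4. Channels with Inlet and Outlet

We now consider the boundary conditions of [6]. Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain whose boundary consists of an inlet arc $\Gamma^{\rm in}$, an outlet arc $\Gamma^{\rm out}$, and two wall arcs between them.

The velocity is the Stokes flow with a prescribed inflow of rate $F>0$, no slip on the walls, and $\mu\partial_nu-pn=0$ on $\Gamma^{\rm out}$. The temperature solves (2.2), with a constant value $T^{\rm in}<T^{\rm wall}$ on $\Gamma^{\rm in}$ and $\partial_nT=0$ on $\Gamma^{\rm out}$. We define $\psi$, $A$, $R$, $M$, and the wall length $P$ as before, with $\Omega$ in place of $\omega$, so that (2.1) remains valid.

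To fix the geometry near the ports, we choose a function $\zeta\in C^\infty(\mathbb R^2;[0,1])$ that vanishes near $\Gamma^{\rm in}\cup\Gamma^{\rm out}$ and equals one outside a compact set, as well as a bounded open Lipschitz set $\Omega_0$.

**Assumption 4.6.** *We have $\Omega\cap\{\zeta<1\}\subset\Omega_0\subset\Omega$. Further, $|\psi|\le1$ in $\Omega$ and $u\cdot n\ge0$ on $\Gamma^{\rm out}$.*

The last condition is the alternative to small inflow discussed in [6, Section 4.2], and it makes the temperature equation coercive. The heat carried away by the coolant is $\rho C_pF(T^{\rm out}-T^{\rm in})$, where
$$T^{\rm out}=\frac1F\int_{\Gamma^{\rm out}}T\,u\cdot n.$$
Unlike the functional $Q$ of [6], this quantity does not count heat conducted back through the inlet.

**Theorem 4.7.** *For every $\delta>0$, there is a constant $C_0=C_0(\delta,\Omega_0,\zeta)$ with the following property. If Assumption 4.6 holds and $A,R\ge C_0$, then*
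$$\mathcal N:=\log\frac{T^{\rm wall}-T^{\rm in}}{T^{\rm wall}-T^{\rm out}}\le(1+\delta)\frac{\Lambda(M,P)}{\rho C_pF}+1.$$

*Proof.* Fix $b>1$ so close to one that $(1-2\sqrt{1-1/b})^2\ge\max\{0.9,(1+\delta)^{-1/2}\}$, and use the notation (4.5). We have $0\le G\le1$. Since $\Theta\ge1-|y|$ implies $\|\Theta\|_U^2\ge0.9$, estimate (4.7) gives
$$I_b:=\int_{-1}^1g_b^2\ge\max\big\{0.81,\ (1+\delta)^{-1/2}\|\Theta\|_U^2\big\}.\tag{4.9}$$

*Estimate of the Temperature.* We normalize $\theta$ to be one on $\Gamma^{\rm in}$. It satisfies $a_0(\theta,\eta)=0$ for all $\eta$ vanishing on $\Gamma^{\rm in}$, where the boundary integral in $a_0$ extends over the walls $\Gamma$. Testing with $\min\{\theta,0\}$ and $(\theta-1)_+$, and using $v\cdot n\ge0$ on $\Gamma^{\rm out}$, shows that $0\le\theta\le1$.

For bounded nonnegative $\eta\in H^1(\Omega)$, we test with $\eta\min\{1,(1-\theta)/\varepsilon\}$. The term containing the gradient of the second factor is nonpositive. Since $\nabla\theta=0$ a.e. on $\{\theta=1\}$, the limit $\varepsilon\searrow0$ yields $a_0(\theta,\eta)\ge0$.

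We apply this to $\eta=G^2/(\theta+\varepsilon)$ and argue as in Lemma 3.2. The flux of $G^2v$ is $-I_b$ through the inlet and $I_b$ through the outlet. Hence
$$c\int_{\Gamma^{\rm out}}G^2\log\frac1{\theta+\varepsilon}\;v\cdot n\le\kappa\int_\Omega|\nabla G|^2+\alpha\int_\Gamma G^2.$$
We use Jensen's inequality for the probability density $G^2v\cdot n/I_b$, together with $\int_{\Gamma^{\rm out}}G^2\theta\,v\cdot n\le2e^{-\mathcal N}$. As $\varepsilon\searrow0$, we get
$$\mathcal N\le\log\frac2{I_b}+\frac{2\kappa\int_\Omega|\nabla G|^2+2\alpha P\,\Theta(1)^2}{\rho C_pF\,I_b}.\tag{4.10}$$

*Estimate of the Stream Function.* Let $R\ge1$. All constants below depend only on $b$, $\Omega_0$, and $\zeta$. As $|\psi|\le1$, the Gagliardo–Nirenberg inequality gives $\|\nabla\psi\|_{L^4(\Omega_0)}\le CR^{1/4}$. Moreover, $|\nabla Y|\le C|\nabla\psi|$ and $|D^2Y|\le C(|D^2\psi|+|\nabla\psi|^2)$. Therefore,
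$$\int_{\Omega_0}|X|\le C\big(R^{3/4}+\lambda R^{1/4}\big),\qquad\int_{\Omega_0}Ws\le CR^{1/2}.$$
Testing (2.1) with $\zeta\,(\chi(Y)-\chi(y_b)\psi)\in H_0^2(\Omega)$ yields
$$\int_\Omega\zeta\,D^2[\Psi(Y)]:D^2[\chi(Y)]\le R+C\int_{\Omega_0}|D^2\psi|\,(1+|\nabla\psi|)\le R+CR^{3/4}.$$

We extend $Y$ locally by constants across the walls, multiply (4.2) by $\zeta$, and integrate. This gives
$$6\lambda\int_\Omega Ws\le R+3\lambda^2A+C\big(R^{3/4}+\lambda R^{1/2}\big).$$
For $\lambda=\sqrt{R/(3A)}$, it follows that
$$\int_\Omega Ws\le2M\big(1+CR^{-1/4}+CA^{-1/2}\big)\le2M(1+\delta)^{1/2}$$
if $C_0$ is large enough. Hence the numerator in (4.10) is at most $(1+\delta)^{1/2}\Lambda\|\Theta\|_U^2$. The claim follows from (4.9) and $\log(2/0.81)<1$. ∎

## 5. Channels with Cavities

In this section, we show that the bound $K\le\Lambda$ fails if separation is allowed. We attach one cavity per period to the lower wall of the strip $\mathbb R\times(-1,1)$, such that the new wall is smooth. The cavity is contained in $\{|x|<2\}$, coincides with the slot $\{|x|<1\}$ for $-L\le y\le-2$, and is closed by a cap below $y=-L$. The shapes of its mouth and cap are fixed.

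We denote this channel by $\Omega_{L,\ell}$, where $L,\ell\ge10$, and use the coordinate $|x|\le\ell/2$ on its cell. We will see that a cavity costs a bounded amount of area and wall length, but increases the conductance by at least a multiple of $\log\ell$.

### 5.1. Reversal of the Flow

We extend $\Psi$ by $-1$ for $y<-1$ and set $w=\psi-\Psi(y)\in H_0^2(\omega)$.

**Lemma 5.1.** *We have $R\le6\ell$. There are $C,\nu>0$, independent of $L$ and $\ell$, such that $\|D^2w\|_{L^2(\omega)}\le C$ and*
$$|D^2w(x,y)|\le Ce^{-\nu|x|}\qquad\text{for }4\le|x|\le\ell/2.$$
*For fixed $L$, the norm $\|\psi\|_{C^3(\overline\omega)}$ is bounded independently of $\ell$.*

*Proof.* The function $\psi$ minimizes $\int_\omega|D^2\psi|^2$ for its boundary data, and $\Psi(y)$ is a competitor with energy $6\ell$. Testing (2.1) with $w$ and integrating by parts in $y$ gives
$$\int_\omega|D^2w|^2=-\int_{\{|y|<1\}}\Psi''\,\partial_y^2w=3\int_{-2}^2(\partial_yw+w)(x,-1)\,dx\le C\|D^2w\|_{L^2(\omega)},$$
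where we used $w=\partial_yw=0$ at $y=1$.

The decay follows from the usual Saint-Venant argument (cf. [12]). Let $E(t)=\int_{\{|x|>t\}}|D^2w|^2$ for $2\le t\le\ell/2$. In this region, $w$ is biharmonic. We test its equation with the product of $w$ and a cutoff function that is zero for $|x|\le t$ and one for $|x|\ge t+1$. The Poincaré inequality across the strip, applied to $w$ and $\nabla w$, gives
$$E(t+1)\le C\big(E(t)-E(t+1)\big).$$
Hence $E$ decays exponentially. The pointwise statements follow from the local estimates up to the boundary for the clamped biharmonic equation [1]. ∎

**Lemma 5.2.** *There are $L_0,c_1>0$ such that, for all $L,\ell\ge L_0$, we have $\Delta\psi\le-c_1$ at some point of $\{-1,1\}\times[-L+1,-3]$.*

*Proof.* Otherwise, there are $L_j,\ell_j\to\infty$ with $\Delta\psi_j>-1/j$ on these segments. By Lemma 5.1 and local elliptic estimates, a subsequence converges smoothly on bounded sets to a biharmonic function $\psi_\infty$ on the strip with one infinitely deep slot. This limit equals one on the upper wall.

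In the slot, we use the coordinates $x$ and $t=-y-3\ge0$, and write $w=\psi_\infty+1$. This function has finite energy, and $w=\partial_xw=0$ as well as $\Delta w\ge0$ hold for $x=\pm1$. As in Lemma 5.1, $w$ and its derivatives decay exponentially in $t$. Set
$$h(t)=\Delta w(1,t)+\Delta w(-1,t)\ge0.$$

The function
$$\Phi_z(x,t)=e^{zt}\big(\sin z\,\cos zx-x\cos z\,\sin zx\big)$$
is biharmonic. On $x=\pm1$, it vanishes and has the outward normal derivative $-(z+\sin z\cos z)e^{zt}$. For small $z>0$, Green's formula for $w$ and $\Phi_z$ therefore gives
$$(z+\sin z\cos z)\int_0^\infty h(t)e^{zt}\,dt=\mathcal E(z),\tag{5.1}$$
where $\mathcal E$ collects the boundary terms at $t=0$. These contain at most three derivatives of $\Phi_z$. Thus, $\mathcal E$ is entire and $|\mathcal E(z)|\le C(1+z)^3$ for $z>0$.

By Landau's theorem [20, Chapter II, §5], a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of that transform. As $z+\sin z\cos z>0$ for $z>0$, the integral in (5.1) converges for all $z>0$, and it grows at most polynomially. This forces $h=0$. Hence $\partial_x^2w=\Delta w=0$ on both sides of the slot.

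Consequently, the coefficients $w_j(t)$ of $w$ with respect to the functions $\sin(j\pi(x+1)/2)$ solve $(\partial_t^2-j^2\pi^2/4)^2w_j=0$. Since they decay, we have
$$w_j(t)=(a_j+b_jt)e^{-j\pi t/2},\qquad|a_j|+|b_j|\le Cj.$$
The condition $\partial_xw(-1,t)=0$ reads $\sum_{j\ge1}j\,w_j(t)=0$ for all $t>0$. Letting $t\to\infty$ shows, successively in $j$, that all coefficients vanish. Therefore, $\psi_\infty=-1$ in the slot and, by analyticity, everywhere. This contradicts its value on the upper wall. ∎

### 5.2. Circulation Along the Streamlines

From now on, $L=L_0$ is fixed and $\ell$ is large. All constants are independent of $\ell$.

Since $U(y)\ge\frac32(1-|y|)$ and $\partial_yw$ vanishes on the walls, Lemma 5.1 gives
$$|\partial_y\psi(x,y)-U(y)|\le\varepsilon(x)\,U(y)\quad\text{for }|x|\ge4,\qquad\varepsilon(x)=Ce^{-\nu|x|}.\tag{5.2}$$
Fix $x_0\ge4$ with $\varepsilon(x_0)\le1/4$, and let $S=\omega\cap\{|x|\ge x_0\}$. This is a connected part of the cell. In $S$, each level set $\{\psi=t\}$ with $|t|<1$ is a graph over $x$. If $t$ is a regular value of $\psi$, this graph is part of a smooth closed streamline $\Sigma_t\subset\omega$.

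**Lemma 5.3.** *There is a constant $c_2>0$ such that, for all regular values $t\in(-1,1)$,*
$$\int_{\Sigma_t}|\nabla\psi|\ge(\ell-C)\,U(\Psi^{-1}(t))+c_2\,\mathbf 1_{\{t<-1+c_2\}}.$$

*Proof. Contribution of the Straight Part.* The function $\hat U=U\circ\Psi^{-1}$ vanishes at $\pm1$. It is concave, as $\hat U'(\Psi(y))=-2y/(1-y^2)$. Hence $\hat U(t)/(1+t)$ is nonincreasing and $\hat U(t)/(1-t)$ is nondecreasing.

Integrating (5.2) from either wall gives $1\pm\psi\le(1+\varepsilon)(1\pm\Psi(y))$ in $S$. Distinguishing the cases $\psi\ge\Psi(y)$ and $\psi\le\Psi(y)$, we find $\hat U(\psi)\le(1+\varepsilon)U(y)$. Thus,
$$\partial_y\psi\ge(1-2\varepsilon(x))\,\hat U(\psi)\quad\text{in }S.$$
As $\varepsilon$ is integrable, $\Sigma_t\cap S$ contributes at least $(\ell-C)\hat U(t)$.

*Contribution Near the Cavity.* The remaining part $\Sigma_t'$ is a simple arc joining the sections $x=\pm x_0$. Let $O_t$ be the part of $\omega\cap\{|x|<x_0\}$ between $\Sigma_t'$ and the lower wall. Its two vertical sides have length at most $C\sqrt{1+t}$ by (5.2). Green's formula and the $C^3$ bound of Lemma 5.1 give
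$$\int_{O_t}(\Delta\psi)^2=\int_{\partial O_t}\big(\Delta\psi\,\partial_n\psi-(\psi-t)\,\partial_n\Delta\psi\big)\le C\int_{\Sigma_t'}|\nabla\psi|+C\sqrt{1+t}.\tag{5.3}$$

At the wall point provided by Lemma 5.2, we have $\partial_x^2\psi=\Delta\psi\le-c_1$. By the $C^3$ bound, both quantities are at most $-c_1/2$ on a half disc of fixed radius around this point. The no-slip condition then implies $\psi\le-1$ there.

This half disc is adjacent to the lower wall and does not meet $\Sigma_t$, so it lies in $O_t$. Therefore, the left-hand side of (5.3) has a positive lower bound independent of $t$ and $\ell$. For $t$ close to $-1$, we conclude that $\int_{\Sigma_t'}|\nabla\psi|\ge c_2$. ∎

### 5.3. Gain in the Conductance

**Theorem 5.4.** *For all $\alpha,\kappa>0$, there are $c_0,\ell_0>0$ such that, for every $\ell\ge\ell_0$, the smooth channel $\Omega_{L_0,\ell}$ satisfies*
$$\liminf_{F\to\infty}K\ge\Big(1+c_0\frac{\log\ell}\ell\Big)\Lambda(M,P).$$
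*In particular, $K>\Lambda(M,P)$ for all sufficiently large flow rates.*

*Proof.* Let $\varphi$ be admissible in Lemma 3.3. In $S$, we can use $(x,\psi)$ as coordinates. Hence $\varphi=\tilde g(\psi)$ there, with $\tilde g\in H^1_{\rm loc}(-1,1)$. For a regular value $t$, a neighborhood of $\Sigma_t$ is foliated by the closed streamlines $\Sigma_{t'}$, so the same representation holds in this neighborhood. Almost every $t$ is regular by Sard's theorem.

Set $g=\tilde g\circ\Psi$. The coarea formula, Lemma 5.3, and $U(y)\le3(1+y)$ give, for some $c_3>0$,
$$\int_\omega|\nabla\varphi|^2\ge\int_{-1}^1\tilde g'(t)^2\Big(\int_{\Sigma_t}|\nabla\psi|\Big)dt\ge(\ell-C)\int_{-1}^1g'^2+c_3\int_{-1}^{-1+c_3}\frac{g'(y)^2}{1+y}\,dy.$$
In particular, $g\in H^1(-1,1)$, and the traces of $\varphi$ on the two walls of $S$ are $g(\pm1)$.

The field $\varphi^2v$ is divergence free and vanishes on the walls, so its flux through vertical sections is constant. Evaluating this flux in $S$ gives $\int_\omega v_1\varphi^2=\ell\|g\|_U^2$. Therefore,
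$$K_\infty\ge2\kappa(\ell-C)\inf_{g\ne0}\frac{\mathcal Q(g)+\int_{-1}^1\varrho\,g'^2}{\|g\|_U^2},\tag{5.4}$$
where
$$\mathcal Q(g)=\int_{-1}^1g'^2+\frac\alpha\kappa\big(g(1)^2+g(-1)^2\big),\qquad\varrho(y)=\min\Big\{1,\frac{c_3}{\ell(1+y)}\Big\}\mathbf 1_{\{y<-1+c_3\}}.$$

Let $\gamma<\gamma_2$ be the first two Graetz eigenvalues for $B=\alpha/\kappa$, let $\Theta$ be the first eigenfunction, and set $\vartheta=1-\gamma/\gamma_2\in(0,1)$. We decompose $g=a\Theta+r$ with $\int_{-1}^1U\Theta r=0$. Then
$$\mathcal Q(g)-\gamma\|g\|_U^2\ge\vartheta\,\mathcal Q(r).$$
Moreover, $g'^2\ge\frac12a^2\Theta'^2-r'^2$ and $0\le\varrho\le1$, so that
$$\int_{-1}^1\varrho\,g'^2\ge\frac\vartheta2\int_{-1}^1\varrho\,g'^2\ge\frac\vartheta4a^2\int_{-1}^1\varrho\,\Theta'^2-\frac\vartheta2\mathcal Q(r).$$
Since $\Theta'(-1)=B\Theta(-1)>0$, the integral $\int_{-1}^1\varrho\,\Theta'^2$ is at least a positive multiple of $\ell^{-1}\log\ell$. We add the last two estimates and use $\mathcal Q(r)\ge\gamma_2\|r\|_U^2$. Together with (5.4), this gives
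$$K_\infty\ge2\kappa\gamma\,(\ell-C)\Big(1+c_4\frac{\log\ell}\ell\Big)$$
for some $c_4>0$.

On the other hand, $A\le2(\ell+C)$, $P\le2(\ell+C)$, and $R\le6\ell$. Thus, one period uses no more area, wall length, or resistance than the straight channel of half-width one and length $\ell+C$. By monotonicity,
$$\Lambda(M,P)\le2\kappa\gamma\,(\ell+C).$$
For large $\ell$, the logarithmic term dominates the corrections of order $1/\ell$, and Lemma 3.3 completes the proof. ∎

## 6. Conclusion and Outlook

We have investigated how far shape optimization can improve a single planar microchannel at constant wall temperature. Among periodic channels whose Stokes flow does not separate, the Graetz value is the exact supremum of the conductance over all shapes and flow rates, for each given wall length and product of area and resistance. In this sense, nothing is lost by keeping the channel straight. Channels with separation can do strictly better. By Theorems 4.5 and 5.4,
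$$1<\sup\frac{K}{\Lambda(M,P)}\le\frac{\sqrt3\,\pi^2}{4\gamma_\infty}<2.4,$$
where the supremum is taken over all periodic channels and flow rates.

The value of this supremum remains open. The gain proved in Theorem 5.4 is small, and we do not estimate the flow rate at which it appears. Our arguments also rely on a stream function with only two wall values. They do not cover three-dimensional channels or complete coolers with interior fins.
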